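\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eqdef}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\bm{\Phi}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pk}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Uniform Approximation of Matrix Products with Deep ReLU Neural Networks: The Optimal Exponent $3/2$ and an Exponent Below $\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known rectified linear unit (ReLU) feedforward neural networks (FNNs) for linear algebra imitate an arithmetic algorithm and inherit its cost. We ask whether this cost is necessary when the error must be small on every input, and we show that it is not. First, for every $n\times n$ matrix $\bW$ with bounded entries, the map $\bx\mapsto\bW\bx$ is approximated to within $\eps$, uniformly on a cube, by an FNN with $O(n^{3/2}\sqrt{\log(n/\eps)})$ nonzero weights. The resulting bound is optimal up to a factor $\sqrt{\log n}$, and the exponent rises to $2$ in the Sobolev norm. Second, the product of two variable $n\times n$ matrices is approximated uniformly with $O(n^{2.147}\log(1/\eps))$ nonzero weights. The best known bound on the arithmetic exponent $\omega$ is $9/4$, and our construction gives an exponent strictly below $\omega$ unless $\omega=2$. Both constructions pack many rounded numbers into one neuron. A continuous network must sometimes fail to round, and we repair these failures with error-correcting codes that the network itself decodes. We apply the results to teacher-student compression and to fixed linear transforms in signal processing.
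\end{abstract}

\section{Introduction}
\subsection{Related Works}
Quantitative approximation theory for deep ReLU FNNs rests on Yarotsky's network, which multiplies two numbers to accuracy $\eps$ with $O(\log(1/\eps))$ weights \cite{Yar17}, and on its Sobolev version \cite{GKP}. Linear algebra has been built from this component. Getu \cite{Getu} approximated the product of a variable $m\times n$ matrix and a vector, in Lebesgue and Sobolev norms, by $mn$ scalar multipliers. The same work represents a fixed matrix exactly, using two weights for each nonzero entry. For the product of two $n\times n$ matrices, Kutyniok \emph{et al.} \cite{KPRS} used $n^3$ multipliers, and Romera and B\'arcena-Petisco \cite{RB} used $O(n^{\log_27})$ by following Strassen's algorithm. With other bilinear algorithms, this approach reaches any exponent above the matrix multiplication exponent $\omega$. The best known bound is $\omega\le9/4$ \cite{OAI}, with rectangular extensions in \cite{Uzn,ABZ}.

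A second line of work stores many digits in one real number. Bit extraction originates in \cite{BMM} and underlies the fast approximation rates of \cite{Yar18,LSYZ,Siegel}. Vardi \emph{et al.} \cite{VYS} pack a whole layer into one neuron and obtain a guarantee that holds with high probability over the input. Packing is also known to accelerate matrix multiplication on unit-cost machines with exact integer division \cite{LZ}.

A third line protects computations against faults by coding. We use expander codes \cite{SS} with a median iteration similar to that of \cite{BIR}, and polynomial codes in the manner of fault-tolerant and coded computation \cite{HA,Spi,Yu}. The faults in those works are external. Ours are forced by continuity, as is metastability in digital circuits \cite{FFL}.

\subsection{Motivation and Context}
The aim stated in \cite{Getu} is a theory that predicts the best architecture for a matrix-vector product, so that large teacher FNNs can be replaced by light student FNNs. One of the proposed students models a matrix $\bW$ and receives only $\bx$. How light can it be? The outlook of \cite{Getu} also asks for bounds on matrix-matrix products. Must these cost as much as arithmetic?

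Packing suggests large savings in both problems, but it requires rounded inputs. A ReLU FNN is continuous, so its rounding fails on a thin set. In dimension $d$, the known remedies run $3^d$ copies of the network \cite{LSYZ}, or $O(d)$ copies \cite{Siegel}, and take medians. This is harmless in fixed dimension. In linear algebra, however, $d$ is $n$ or $2n^2$, and the remedy costs more than packing saves. To our knowledge, no polynomial saving over arithmetic was previously known for either problem in the uniform norm.

\subsection{Contributions}
\begin{enumerate}
\item We determine the connectivity needed to approximate a fixed $n\times n$ matrix uniformly, for all accuracies, up to a factor $O(\sqrt{\log n})$. Its exponent is $3/2$ (Theorems~\ref{thm:up} and~\ref{thm:low}).
\item We approximate the product of two variable matrices uniformly with any exponent above $(10-\sqrt2)/4=2.1464\ldots$, and with an exponent below $\omega$ whenever $\omega>2$ (Theorem~\ref{thm:mm} and Corollary~\ref{cor:mm}).
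\item We show that a fixed matrix has exponent $2$ in the Sobolev norm. The two norms studied in \cite{Getu} are therefore polynomially separated (Theorem~\ref{thm:sob}).
\end{enumerate}

Sec.~\ref{sec:pre} collects preliminaries, Sec.~\ref{sec:prob} explains and formulates the problems, and Sec.~\ref{sec:theory} states the results. Sec.~\ref{sec:app} gives applications and Sec.~\ref{sec:conc} concludes. The main proofs are in the appendices.

\emph{Notation:} logarithms have base $2$ unless indicated, and $[n]\eqdef\{1,\dots,n\}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The symbols $\otimes$ and $\odot$ denote the Kronecker and entrywise products. We write $\rho(y)\eqdef\max(y,0)$, $\clip(y)\eqdef\rho(y)-\rho(y-1)$, and $\{y\}\eqdef y-\lfloor y\rfloor$. Throughout, $n\ge2$, $\eps\in(0,1/2)$, and
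\[
\lambda\eqdef\log(n/\eps).
\]
Constants are absolute, except in Theorem~\ref{thm:mm} and its proof, where they may depend on $\gamma$ and $\delta$.

\section{Preliminaries}\label{sec:pre}
\subsection{The Mathematics of FNNs}
We use the network model of \cite{Getu}, which has no skip connections.

\begin{definition}
A ReLU FNN of depth $\mathcal L(\bP)=K\ge2$ is a map $\bP=\bm A_K\circ\rho\circ\cdots\circ\rho\circ\bm A_1$, where $\bm A_i(\bx)=\bW_i\bx+\bm b_i$ maps $\R^{N_{i-1}}$ to $\R^{N_i}$ and $\rho$ acts entrywise. Its width is $\mathcal W(\bP)\eqdef\max_iN_i$. Its connectivity $\cM(\bP)$ is the number of nonzero entries of all $\bW_i$ and $\bm b_i$, and $\cB(\bP)$ is their largest absolute value.
\end{definition}

We compose and parallelize FNNs in the usual way. Between subnetworks, a number $y$ is stored as $(\rho(y),\rho(-y))$, so carrying it costs two weights per layer. Maxima, minima and medians of $O(1)$ numbers are computed exactly by FNNs of constant size.

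\begin{definition}
Let $k\in\mathbb N$ and $\beta\eqdef2^k$. A \emph{$k$-cell} is an FNN of width $O(1)$ and depth $O(k)$ with $\cB\le4$. The \emph{packing} of $\bm v\in\R^d$ is $\pk{\bm v}\eqdef\sum_{i=1}^dv_i\beta^{1-i}$.
\end{definition}

Let $T(y)$ be the distance from $y$ to $\Z$, and let
\[
R(y)\eqdef\lfloor y\rfloor+\min(4\{y\},1).
\]
The function $R$ is continuous and nondecreasing. It is integer-valued unless $0<\{y\}<1/4$. The next lemma collects standard constructions.

\begin{lemma}[\textbf{Cells}]\label{lem:cell}
Each of the following is computed exactly by a $k$-cell:
\begin{enumerate}
\item any FNN of constant size with $\cB\le2^{O(k)}$;
\item the functions $T$ and $R$ on $[-\beta,\beta]$;
\item the product $az$, for $a\in\Z$ and $z\in\R$ with $|a|,|z|\le\beta$;
\item the map $\pk{\bm v}\mapsto(v_1,\pk{(v_2,\dots,v_d)})$, for all $d$ and all $\bm v\in\Z^d$ with $\|\bm v\|_\infty\le\beta/8$.
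\end{enumerate}
\end{lemma}

The following roundings fail at different inputs, yet all of them are obtained from the same three numbers.

\begin{lemma}[\textbf{Staggered rounding}]\label{lem:round}
For $\ell\in\mathbb N$ and $s\in[\ell]$, let
\begin{align*}
u(y)&\eqdef4\ell\big(T(y-1/8)-1/8\big),\\
Q_s(y)&\eqdef\min\big\{R(y),\,R(y-1/2)+\rho(u(y)-s+1)\big\}.
\end{align*}
Then $|Q_s(y)-y|\le1$, and $Q_s(y)\in\Z$ unless $s-1<u(y)<s$. In particular, for each $y$, at most one $Q_s(y)$ is not an integer.
\end{lemma}

\begin{lemma}[\textbf{A real code with a ReLU decoder}]\label{lem:code}
For every $g\in\mathbb N$ there are $\ell=O(g)$, a matrix $\bm E\in[-1,1]^{\ell\times g}$, and an FNN $\bm\Psi:\R^\ell\to\R^g$ with the following property. For all $\bm y\in\R^g$, $\bm z\in\R^\ell$ and $\eta\ge0$, if $|z_s-(\bm E\bm y)_s|\le\eta$ for all but at most $g$ indices $s$, then
\[
\|\bm\Psi(\bm z)-\bm y\|_\infty\le132g^5\eta .
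\]
The FNN has depth $O(\log 2g)$, has $O(g)$ neurons and nonzero weights per layer, and satisfies $\cB(\bm\Psi)\le4$.
\end{lemma}

Lemmas~\ref{lem:cell}--\ref{lem:code} are proved in Appendix~\ref{app:lem}.

\subsection{Function Norms and Spaces}
As in \cite{Getu}, the $L^\infty$ norm of a vector-valued function is the largest $L^\infty$ norm of its components. Its $\bm{\mathcal W}^{1,\infty}$ norm is the largest $L^\infty$ norm of its components and their first partial derivatives. Our functions are continuous, so an $L^\infty$ bound on a cube holds at every point of that cube.

\subsection{Bilinear Algorithms}
A bilinear algorithm of rank $r$ for the product of $\bX\in\R^{q\times q}$ and $\bY\in\R^{q\times p}$ consists of linear maps $\mathsf A:\R^{q\times q}\to\R^r$, $\mathsf B:\R^{q\times p}\to\R^r$ and $\mathsf C:\R^r\to\R^{q\times p}$ such that
\begin{equation}\label{eq:bil}
\bX\bY=\mathsf C(\mathsf A\bX\odot\mathsf B\bY).
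\end{equation}
For $\gamma\in[0,1]$, let $\omega(\gamma)$ be the infimum of the exponents $\tau$ for which rank $O(q^\tau)$ is possible when $p=\lceil q^\gamma\rceil$. This is the usual rectangular exponent, which does not depend on the order of the three dimensions. It is convex, with $\omega(0)=2$ and $\omega(1)=\omega$ \cite{BCS}. Over every field, it satisfies \cite{Uzn,ABZ}
\begin{equation}\label{eq:rect}
\omega(\gamma)\le1+\gamma+\frac1{4\gamma},\qquad \gamma\ge1/2 .
\end{equation}

\section{Matrix Product Approximation}\label{sec:prob}
\subsection{Problem Motivation}
Suppose first that $\bW$ and $\bx$ have small integer entries. If $\bm w_j$ is the $j$-th column of $\bW$, then $\pk{\bW\bx}=\sum_jx_j\pk{\bm w_j}$. Thus $n$ weights produce the whole product, and Lemma~\ref{lem:cell} unpacks it. If even one $x_j$ has not been rounded to an integer, however, its fractional part spills over all the lower digits.

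By Lemma~\ref{lem:round}, packed sums that use different roundings can be arranged so that each input spoils at most one of them. It therefore suffices to have a constant multiple of $n$ sums and to make their contents a codeword, so that no sum has to be repeated $n$ times. A sum that reads $g$ inputs and holds $b$ digits costs about $g+b$ operations and accounts for $gb$ matrix entries. With $O(n)$ sums we need $gb\approx n$, and the best total cost is about $n^{3/2}$.

For two variable matrices, the packed numbers must also travel through a fast bilinear algorithm. Faults must then be removed along the way, without destroying the digits. Choosing among inputs is itself a discontinuous operation and can create new faults. Lemma~\ref{lem:trans} in Appendix~\ref{app:mm} makes these choices so that the number of undecided signals never increases.

\subsection{Problem Formulation}
For $\bW\in[-1,1]^{n\times n}$, let $M_0(\bW,\eps)$ be the least connectivity of an FNN with
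\begin{equation}\label{eq:goal}
\|\bP(\bx)-\bW\bx\|_{L^\infty([-1,1]^n;\R^n)}\le\eps .
\end{equation}
Define $M_1(\bW,\eps)$ in the same way, using the norm of $\bm{\mathcal W}^{1,\infty}((-1,1)^n;\R^n)$. Neither definition restricts the depth, the width, or the magnitude or precision of the weights. For the matrix-matrix product, both factors are inputs and we require
\begin{equation}\label{eq:goalmm}
\|\bP(\bX,\bY)-\bX\bY\|_{L^\infty([-1,1]^{2n^2};\R^{n^2})}\le\eps .
\end{equation}
Entries in $[-D,D]$ are handled by rescaling the first and last layers and replacing $\eps$ with $\eps/D^2$.

\section{The Developed Deep Approximation Theory}\label{sec:theory}
\subsection{Error Bounds in Lebesgue Norms}

\begin{theorem}\label{thm:up}
There is a constant $C$ such that, for all $n$, $\eps$ and $\bW\in[-1,1]^{n\times n}$, some FNN $\bP$ satisfies \eqref{eq:goal} with
\[
\cM(\bP)\le Cn^{3/2}\sqrt{\min\{\lambda,n\}},
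\]
$\mathcal W(\bP)\le Cn$, $\mathcal L(\bP)\le C\sqrt{n\lambda}$, and $\cB(\bP)\le4$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{theorem}\label{thm:low}
There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $\eps$. If $\bW$ is uniformly distributed on $[-1,1]^{n\times n}$, then with probability at least $1-3e^{-n}$,
\[
M_0(\bW,\eps)\ge cn^{3/2}\sqrt{\min\{\lambda/\log n,\,n\}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\begin{remark}
The two bounds differ by a factor $O(\sqrt{\log n})$ at every accuracy. If $1/\eps$ is at most polynomial in $n$, the optimal connectivity of a typical matrix lies between $cn^{3/2}$ and $O(n^{3/2}\sqrt{\log n})$.
\end{remark}

We next let both factors vary.

\begin{theorem}\label{thm:mm}
For all $\gamma\in[0,1]$ and $\delta>0$ there is a constant $C$ such that, for all $n$ and $\eps$, some FNN $\bP$ with $\cB(\bP)\le4$ satisfies \eqref{eq:goalmm} and
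\[
\cM(\bP)\le C\,n^{\max\{\omega(\gamma),\,3-\gamma\}+\delta}\log(1/\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:mm}.\end{proof}

\begin{corollary}\label{cor:mm}
Connectivity $O(n^\mu\log(1/\eps))$ suffices for \eqref{eq:goalmm} whenever
\[
\mu>\min\Big\{\frac{10-\sqrt2}{4},\ \omega-\frac{(\omega-2)^2}{\omega-1}\Big\}.
\]
In particular, $\mu=2.147$ is possible. If $\omega>2$, then some $\mu<\omega$ is possible.
\end{corollary}
\begin{proof}
At $\gamma=(2+\sqrt2)/4$, both $3-\gamma$ and the right-hand side of \eqref{eq:rect} equal $(10-\sqrt2)/4$. Convexity gives $\omega(\gamma)\le2+(\omega-2)\gamma$. At $\gamma=1/(\omega-1)$, this bound and $3-\gamma$ both equal $\omega-(\omega-2)^2/(\omega-1)$.
\end{proof}

\begin{remark}\label{rem:prec}
These results count connections in the standard model with exact real arithmetic. The weights are bounded, but some weights and activations carry a number of bits that is polynomial in $n$. The results do not give faster floating-point algorithms, and they do not reduce the number of bits needed to store $\bW$.
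\end{remark}

\subsection{Error Bounds in Sobolev Norms}
The saving in Theorem~\ref{thm:up} disappears when derivatives must also be accurate.

\begin{theorem}\label{thm:sob}
There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $\eps$. If $\bW$ is uniformly distributed on $[-1,1]^{n\times n}$, then with probability at least $1-\eps^{n^2/5}$,
\[
cn^2\,\frac{\log(1/\eps)}{\lambda}\le M_1(\bW,\eps)\le2n^2+2n .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

At $\eps=1/n$, for example, a typical matrix needs $n^{3/2+o(1)}$ weights in the Lebesgue norm and $\Theta(n^2)$ weights in the Sobolev norm.

\section{Applications}\label{sec:app}
\subsubsection{Teacher-Student Compression}
A dense teacher of width $n$ and depth $K$ has about $Kn^2$ weights. The following student agrees with it on every input.

\begin{corollary}
Let $\bP^T$ have depth $K$, width at most $n$, $\cB(\bP^T)\le1$, and $\|\bW_i\|_2\le\kappa$ for all $i$, where $\kappa\ge1$. There is an FNN $\bP^S$ within $\eps$ of $\bP^T$ on all of $[-1,1]^{N_0}$ with
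\[
\cM(\bP^S)=O\big(Kn^{3/2}\sqrt{\log(nK/\eps)+K\log\kappa}\big).
\]
\end{corollary}
\begin{proof}
Let $D\eqdef1+(K+1)\kappa^K\sqrt n$ and $\eta\eqdef\eps/(K\kappa^K\sqrt n)$. The teacher's activations have Euclidean norm at most $D-1$. Pad each $\bW_i$ to size $n\times n$. Replace it with a rescaled FNN from Theorem~\ref{thm:up} that has error at most $\eta$ on $[-D,D]^n$. By induction, the Euclidean error after layer $i$ satisfies $e_i\le\kappa e_{i-1}+\sqrt n\eta$, and hence $e_i\le\eps$. This also keeps the student's activations in $[-D,D]^n$.
\end{proof}

\subsubsection{Wireless Communications and Graph Signal Processing}
A fixed multi-antenna channel or graph Fourier transform is a matrix $\bW\in\mathbb C^{m\times n}$ that need not have a fast algorithm. Suppose that all real and imaginary parts of $\bW$ and $\bx$ lie in $[-1,1]$, and put $a\eqdef\min(m,n)$ and $b\eqdef\max(m,n)$. Write $\bW$ as a real $2m\times2n$ matrix and cover it by $\lceil b/a\rceil$ square blocks of side $2a$. Apply Theorem~\ref{thm:up} to each block with accuracy $\eps/b$. The construction gives all blocks the same depth, so they can be run in parallel. The result approximates $\bW\bx$ uniformly to within $\eps$, with connectivity $O(b\sqrt{a\log(b/\eps)})$ in place of $O(ab)$.

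\section{Concluding Remarks and Research Outlook}\label{sec:conc}
Deep ReLU FNNs can perform dense linear algebra, accurately on every input, with polynomially fewer connections than the known arithmetic algorithms have operations. For a fixed matrix, the optimal exponent is $3/2$ in the uniform norm and $2$ in the Sobolev norm. The results are asymptotic and our constants are large, so we report no experiments.

Three questions remain open. The first is to close the factor $\sqrt{\log n}$ between Theorems~\ref{thm:up} and~\ref{thm:low}. The second is whether Theorem~\ref{thm:low} holds with skip connections, since its proof uses that the input passes through every layer. The third is the true exponent of \eqref{eq:goalmm}, which we locate only between $2$ and $(10-\sqrt2)/4$.

\appendices

\section{Known Results Used}\label{app:known}
\begin{enumerate}
\item[(K1)] Let $f_p$ be the piecewise linear interpolant of $x^2$ on $[0,1]$ at the multiples of $2^{-p}$. It is computed by an FNN of width $O(1)$ and depth $O(p)$ with $\cB\le4$ \cite{Yar17}, \cite[proof of Proposition 2]{Getu}.
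\item[(K2)] If $s\ge M$, then $s$ real polynomials of degree at most $d\ge1$ in $M$ variables take at most $(8eds/M)^M$ sign patterns in $\{-,0,+\}^s$ \cite{Warren,GJ}. Adding $M$ zero polynomials gives the bound $(44ds)^M$ for all $s\ge1$.
\item[(K3)] A continuous map from the unit sphere of $\R^r$ to $\R^{r-1}$ takes equal values at some antipodal pair (the Borsuk--Ulam theorem).
\item[(K4)] There is a constant $C_0\ge1$ such that a uniformly distributed $\bW\in[-1,1]^{n\times n}$ satisfies $\|\bW\|_2\le C_0\sqrt n$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.4.5]{Ver}.
\end{enumerate}

\section{Proofs of Lemmas \ref{lem:cell}--\ref{lem:code}}\label{app:lem}
\subsection{Proof of Lemma \ref{lem:cell}}
Consider an FNN of width $O(1)$ and depth $O(k)$ with $\cB\le2^{O(k)}$, in which only $O(1)$ weight matrices have an entry outside $[-4,4]$. Let $c_i\eqdef2^{-Ck}$ for the first layer and for these exceptional layers, and let $c_i\eqdef1$ otherwise. Multiply $\bW_i$ by $c_i$ and $\bm b_i$ by $c_1\cdots c_i$. For a large integer $C$, all parameters now lie in $[-4,4]$. By homogeneity, the output has been multiplied by $2^{-O(k)}$, which $O(k)$ doubling layers undo. Such an FNN can therefore be replaced by a $k$-cell. This proves 1).

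Apply $y\mapsto|y|$ and then $y\mapsto|y-2^i|$ for $i=k,\dots,0$. These maps preserve $T$ and take $[-2\beta,2\beta]$ into $[0,1]$, where $T(y)=1/2-|y-1/2|$. Checking the four quarters of a period gives
\[
R(y)=y+T(y)+T(y+1/4)+T(2y)/2-1/4 .
\]
This proves 2).

By (K1), a $k$-cell computes $S(y)\eqdef4^{k+1}f_{k+1}(|y|/2^{k+1})$, which interpolates $y^2$ at the integers of $[-2\beta,2\beta]$. For an integer $a$ with $|a|\le\beta$ and for $w\in[0,1]$, we have $S(a+w)-S(a)-w=2aw$. Taking $w=(z+\beta)/(2\beta)$ and using $az=2\beta aw-\beta a$ proves 3).

In 4), the number $z=\pk{\bm v}$ satisfies $|z-v_1|\le\frac{\beta}{8(\beta-1)}\le\frac14$. Hence $v_1=R(z-3/8)$, and the second output is $\beta(z-v_1)$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:round}}
We have $0\le R(y)-y\le3/4$ and
\[
R(y-1/2)\le Q_s(y)\le R(y)\le R(y-1/2)+1,
\]
so $|Q_s(y)-y|\le1$. If $u(y)\le s-1$, then $Q_s(y)=R(y-1/2)$ and $T(y-1/8)<3/8$. Thus $\{y\}\notin(1/2,3/4)$, and $Q_s(y)\in\Z$. If $u(y)\ge s$, then $Q_s(y)=R(y)$ and $T(y-1/8)>1/8$. Thus $\{y\}\notin(0,1/4)$, and again $Q_s(y)\in\Z$.\hfill$\blacksquare$

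\subsection{Proof of Lemma \ref{lem:code}}
\emph{The graph.} Let $\Delta\eqdef33$, let $\alpha\in(0,1/(4\Delta))$ be a small constant, and let $\ell$ be the least multiple of $4$ with $\alpha\ell\ge2g$. Give each of $\ell$ left vertices $\Delta$ edges, whose endpoints are independent and uniform among $\ell/4$ right vertices.

Expose one at a time the edges of a set of $x\le\alpha\ell$ left vertices. Each edge repeats an earlier endpoint with conditional probability at most $4\Delta x/\ell$. The probability that some such set has at least $\Delta x/16$ repeats is therefore at most
\[
\sum_{1\le x\le\alpha\ell}\Big(\frac{e\ell}x\Big)^x2^{\Delta x}\Big(\frac{4\Delta x}\ell\Big)^{\Delta x/16}.
\]
Since $\Delta/16>1$, this is less than $1$ for small $\alpha$. A right vertex that receives $j\ge2$ edges accounts for $j-1\ge j/2$ repeats. Hence some graph has the following property:
\begin{itemize}
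\item[$(*)$] For each set $U$ of at most $2g$ left vertices, at most $\Delta|U|/8$ edges of $U$ share their right endpoint with another edge of $U$.
\end{itemize}
Split each right vertex into as few vertices of degree at most $4\Delta$ as possible. This preserves $(*)$ and leaves at most $\ell/2$ right vertices.

\emph{The code.} For a right vertex $w$, let $(\bm H\bm z)_w$ be the sum of $z_s$ over the edges $(s,w)$. Then $\dim\ker\bm H\ge\ell/2\ge g$. Take an $\ell\times g$ matrix whose columns are independent vectors of $\ker\bm H$. Choose $g$ rows with the largest absolute determinant, and multiply the matrix on the right by the inverse of that submatrix. The result $\bm E$ contains the identity in those rows and satisfies $\bm H\bm E=\bm 0$. By Cramer's rule, its entries lie in $[-1,1]$.

\emph{The decoder.} One round subtracts from each $z_s$ the median of $(\bm H\bm z)_w$ over the $\Delta$ edges $(s,w)$. Each update involves $O(1)$ coordinates, so a round takes $O(1)$ layers and $O(g)$ weights.

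Let $\bm e\eqdef\bm z-\bm E\bm y$, and suppose that $|e_s|\le\eta$ outside a set $S$ with $|S|\le g$. Call an edge \emph{bad} if it shares its right endpoint with a different edge whose left endpoint is in $S$. Every other edge $(s,w)$ satisfies $|(\bm H\bm z)_w-e_s|\le4\Delta\eta$. Let $S'$ be the set of left vertices with more than $\Delta/2$ bad edges. After the round, the error outside $S'$ is at most $132\eta$.

We claim that $|S'|\le|S|/3$. This is clear if $S$ is empty. Otherwise, if the claim fails, choose $S''\subseteq S'$ of size $\lfloor|S|/3\rfloor+1\le|S|$. Property $(*)$ for $S\cup S''$ gives $|S''|/2\le(|S|+|S''|)/8$. Thus $|S''|\le|S|/3$, a contradiction.

After $\lfloor\log_3g\rfloor+1$ rounds, no exceptional index remains and all errors are at most $132g^5\eta$. The decoder outputs the $g$ coordinates in which $\bm E$ is the identity.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
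If $\lambda\ge n$, use $\bW\bx=\rho(\bW\bx)-\rho(-\bW\bx)$, which has at most $2n^2+2n$ weights \cite[Proposition 1]{Getu}. Otherwise, put
\[
g\eqdef\lceil\sqrt{n\lambda}\rceil\le n,\qquad b\eqdef\lceil n/g\rceil,
\]
so that $bg\le2n$. Pad with zeros, and split $\bW$ into $g\times g$ blocks $\bW_{IJ}$ and $\bx$ into blocks $\bx_J$, where $I,J\in[b]$. Take $\ell$, $\bm E$ and $\bm\Psi$ from Lemma~\ref{lem:code}, and use the same $\ell$ in Lemma~\ref{lem:round}. Let $P\eqdef\lceil264n^8/\eps\rceil$. Let $k$ be the least integer with $\beta=2^k\ge\max\{16g^2P^2,\ell\}$. Then $k=O(\lambda)$.

\emph{Packed sums.} Let $\bm V_{IJ}\in\Z^{\ell\times g}$ be $P\bm E\bW_{IJ}$ with its entries rounded to the nearest integers. These entries are at most $Pg$ in absolute value. For $s\in[\ell]$, define
\begin{align}
v_{IJs}&\eqdef\sum_{j=1}^g\bm V_{IJ}(s,j)\,Q_s(Px_{J,j}),\nonumber\\
p_{Jsj}&\eqdef\pk{(\bm V_{IJ}(s,j))_{I\in[b]}},\nonumber\\
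z_{Js}&\eqdef\sum_{j=1}^gp_{Jsj}\,Q_s(Px_{J,j})=\pk{(v_{IJs})_{I\in[b]}}.\label{eq:z}
\end{align}
The numbers $p_{Jsj}$ do not depend on $\bx$, and $|p_{Jsj}|\le\beta$. By Lemma~\ref{lem:round}, $|v_{IJs}|\le2g^2P^2\le\beta/8$ and
\begin{equation}\label{eq:noise}
\Big|\frac{v_{IJs}}{P^2}-(\bm E\bW_{IJ}\bx_J)_s\Big|\le g\Big(\frac gP+\frac1{2P}\Big)\le\frac{2g^2}P .
\end{equation}

\emph{The network.} There are three stages.
\begin{enumerate}
\item For each coordinate, with $y=Px_{J,j}$, use $k$-cells to compute $R(y)/\beta$, $R(y-1/2)/\beta$ and $u(y)/\beta$.
\item Carry these $3bg$ numbers through $g$ rounds of constant depth. In round $j$, for every pair $(J,s)$, form $Q_s(Px_{J,j})/\beta$ from the three numbers of coordinate $(J,j)$. Add it with weight $p_{Jsj}/\beta$ to an accumulator for $(J,s)$. Since $\ell\le\beta$, this takes $O(1)$ weights in $[-4,4]$ per pair. After the last round, a $k$-cell multiplies each accumulator by $\beta^2$, which gives $z_{Js}$.
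\item Perform $b$ rounds. In round $I$, apply the cell of Lemma~\ref{lem:cell}, part 4), to each of the $b\ell$ packed numbers, and keep the remainder for the next round. For each $J$, divide the $\ell$ extracted values by $P^2$ and apply $\bm\Psi$. The sum of the results over $J$ is the $I$-th output block, which is carried to the last layer.
\end{enumerate}
Since $b\ell=O(n)$, every layer has $O(n)$ neurons and nonzero weights, including those used for carrying. The depth is $O(k+g+b(k+\log2g))=O(\sqrt{n\lambda})$. This gives the stated size bounds.

\emph{The error.} Fix any $\bx\in[-1,1]^n$ and any $J$. By Lemma~\ref{lem:round}, for all but at most $g$ indices $s$, the $g$ numbers $Q_s(Px_{J,j})$ are all integers. For such $s$, the digits in \eqref{eq:z} are integers bounded by $\beta/8$, so round $I$ extracts exactly $v_{IJs}$. The values at the other indices may be arbitrary. By \eqref{eq:noise} and Lemma~\ref{lem:code}, the decoder returns $\bW_{IJ}\bx_J$ with error at most $264g^7/P$. Summing over $J$ gives an error of at most $264bg^7/P\le\eps$.\hfill$\blacksquare$

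\section{Proofs of Theorems \ref{thm:low} and \ref{thm:sob}}\label{app:low}
Let $n\le M\le n^2$, and consider FNNs of connectivity at most $M$. Repeatedly delete hidden neurons that have no nonzero outgoing weight, allowing a layer to become empty. The function is unchanged, and at most $M$ hidden neurons remain. Unless the function is constant, the depth is then at most $M+1$.

An \emph{architecture} specifies the layer sizes and at most $M$ positions where the parameters may be nonzero. The FNNs above are covered by $2^{O(M\log n)}$ architectures, each with a parameter vector $\bm\theta\in\R^M$.

\subsection{Proof of Theorem \ref{thm:low}}
\emph{Every layer is wide.} Since $\mathbb Ew_{ij}^2=1/3$, Hoeffding's inequality and (K4) give
\begin{equation}\label{eq:event}
\sum_{i,j}w_{ij}^2\ge0.3n^2,\qquad\|\bW\|_2\le C_0\sqrt n
\end{equation}
outside an event of probability at most $2e^{-n}+e^{-n^2/450}$. Assume \eqref{eq:event}, and let $r$ be the number of singular values above $\sqrt n/2$. Then $0.3n^2\le rC_0^2n+n^2/4$, so $r\ge c_1n$ with $c_1\eqdef1/(20C_0^2)$.

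The Euclidean unit sphere in the span of the corresponding right singular vectors lies in the cube. On this sphere, $\|\bW\bx\|_\infty>1/2$. Suppose that $\bP$ satisfies \eqref{eq:goal} and has a hidden layer with fewer than $r$ neurons. By (K3), applied to that layer, some $\bx$ on the sphere has $\bP(\bx)=\bP(-\bx)$. Then \eqref{eq:goal} gives $\|\bW\bx\|_\infty\le\eps$, a contradiction. Hence every hidden layer has at least $c_1n$ neurons, and the depth is at most
\begin{equation}\label{eq:depth}
L\eqdef2M/(c_1n).
\end{equation}

\emph{Few matrices are reached at this depth.} We follow the layerwise counting of \cite{BMM}. Let $\bm Z$ be $\sqrt{n/2}$ times the orthogonal discrete cosine transform matrix. Its columns lie in $[-1,1]^n$, and $|\det\bm Z|=(n/2)^{n/2}$. Write $\bP_{\bm\theta}(\bm Z)$ for the matrix of outputs on these columns.

Fix an architecture of depth at most $L$. We partition the parameter space layer by layer. Suppose that, on each current part, the preactivations of layer $i$ at the $n$ columns are polynomials of degree at most $i$ in $\bm\theta$. This holds for $i=1$. Refining by the signs of these at most $nM$ polynomials makes it hold for layer $i+1$. By (K2), each refinement multiplies the number of parts by $2^{O(M\log n)}$.

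Finally, refine by comparing each of the $n^2$ outputs with every multiple of $\eps$ in $[-2n,2n]$. This costs a further factor $2^{O(M\lambda)}$. Over all architectures, the matrices $\bP_{\bm\theta}(\bm Z)$ with entries bounded by $n+1/2$ are thus covered by $2^{C_1M(L\log n+\lambda)}$ cubes of side $\eps$.

If one of these FNNs satisfies \eqref{eq:goal}, then $\bW\bm Z$ lies in a concentric cube of side $3\eps$. The map $\bW\mapsto\bW\bm Z$ multiplies volume by $(n/2)^{n^2/2}$. The probability of this event is therefore at most
\begin{equation}\label{eq:vol}
2^{C_1M(L\log n+\lambda)}\big(3\eps/\sqrt{2n}\big)^{n^2}.
\end{equation}
For large $n$, the second factor is at most $2^{-\lambda n^2/3}$. Choose
\[
M\eqdef\big\lfloor cn^{3/2}\sqrt{\min\{\lambda/\log n,n\}}\big\rfloor .
\]
By \eqref{eq:depth}, the exponent of the first factor is at most $C_1(2c^2/c_1+c)\lambda n^2$. This is at most $\lambda n^2/6$ for a small constant $c\le1$. Since $\lambda\ge\log n$, we also have $n\le M\le n^2$ for large $n$. Hence \eqref{eq:vol} is at most $2^{-\lambda n^2/6}$. Adding the probability that \eqref{eq:event} fails gives at most $3e^{-n}$ for large $n$.\hfill$\blacksquare$

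\subsection{Proof of Theorem \ref{thm:sob}}
The exact representation gives the upper bound. For the lower bound, suppose that $\bP$ has Sobolev error at most $\eps$. Its activation pattern is constant on some nonempty open subset of the cube. There, its Jacobian is within $\eps$ of $\bW$ in every entry. This Jacobian is the product of the weight matrices after the rows of inactive neurons have been set to zero. It is therefore a value of the polynomial map $\bm\theta\mapsto\bW_K\cdots\bW_1$ of the same architecture, whose degree is at most $M+1$.

Compare the entries of this map with the multiples of $\eps$ in $[-2,2]$ and apply (K2). Over all architectures, the possible matrices $\bW$ are covered by $2^{C_2M\lambda}$ cubes of side $3\eps$. Each cube has probability at most $(3\eps/2)^{n^2}\le\eps^{2n^2/5}$. Take $M\eqdef\lfloor cn^2\log(1/\eps)/\lambda\rfloor$ with $c\le\min\{1,1/(5C_2)\}$. Then $n\le M\le n^2$ for large $n$, and the total probability is at most $\eps^{n^2/5}$.\hfill$\blacksquare$

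\section{Proof of Theorem \ref{thm:mm}}\label{app:mm}
We first describe an exact computation on encoded arrays. We then simulate it on packed numbers, and finally unpack and decode.

\subsection{The Encoded Computation}
Let $\mu\eqdef\max\{\omega(\gamma),3-\gamma\}\ge2$. For a large integer $j_0$, put $q\eqdef2^{j_0}$, $p\eqdef2^{\lfloor\gamma j_0\rfloor}$ and $h\eqdef q/p\le2q^{1-\gamma}$. Take an algorithm \eqref{eq:bil} of minimal rank. Pad it with zero products until its rank $r$ is a multiple of $q^2$ and at least $100q^2$. Put $\ell\eqdef400q^2\le4r$. For $j_0$ large enough,
\begin{equation}\label{eq:base}
\max\{4r,\ \ell h\}\le q^{\mu+\delta/2}.
\end{equation}
These parameters are constants from now on. Padding the matrices increases $n$ by a factor less than $q$, so we assume $n=q^t$ with $t\ge1$.

Let $\mathrm{RS}_{d,L}\in\R^{L\times d}$ map the values at $1,\dots,d$ of a polynomial of degree less than $d$ to its values at $1,\dots,L$. Any $d$ of its rows are independent. We use four matrices:
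\begin{itemize}
\item $\bG_0\in\R^{4r\times q^2}$ is $\mathrm{RS}_{q^2,2q^2}$ with each row repeated $2r/q^2$ times;
\item $\bG_1\eqdef\mathrm{RS}_{r,4r}$, $\bG_2\eqdef\mathrm{RS}_{2r,4r}$, and $\bG_3\eqdef\mathrm{RS}_{qp,\ell}$.
\end{itemize}
Call a matrix \emph{robust} if every submatrix formed by at least half of its rows has full column rank. Both $\bG_0$ and $\bG_2$ are robust.

View $\bX$ and $\bY$ as elements of $(\R^{q\times q})^{\otimes t}$. For $e\in[h]$, let $\pi_e:\R^{q\times q}\to\R^{q\times p}$ select the $e$-th group of $p$ columns. For $\bm e\in[h]^t$, put $\bY_{\bm e}\eqdef(\pi_{e_1}\otimes\cdots\otimes\pi_{e_t})\bY$. These matrices partition the columns of $\bY$, so it suffices to find all the products $\bX\bY_{\bm e}$. We have
\[
\bX\bY_{\bm e}=\mathsf C^{\otimes t}(\mathsf A^{\otimes t}\bX\odot\mathsf B^{\otimes t}\bY_{\bm e}),
\]
because both sides are bilinear and agree on Kronecker products.

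The arrays $\widehat{\bX}\eqdef(\bG_1\mathsf A)^{\otimes t}\bX$ and $\widehat{\bY}_{\bm e}\eqdef(\bG_1\mathsf B)^{\otimes t}\bY_{\bm e}$ are the values on $[4r]^t$ of polynomials of degree less than $r$ in each variable. Their product has degree less than $2r$ in each variable. Hence
\[
\widehat{\bX}\odot\widehat{\bY}_{\bm e}=\bG_2^{\otimes t}\bm Z_{\bm e},
\]
where the restriction of $\bm Z_{\bm e}$ to $[r]^t$ is $\mathsf A^{\otimes t}\bX\odot\mathsf B^{\otimes t}\bY_{\bm e}$. Let $\mathsf C'$ apply $\mathsf C$ to the first $r$ of $2r$ coordinates. Then
\begin{equation}\label{eq:final}
(\bG_3\mathsf C')^{\otimes t}\bm Z_{\bm e}=\bG_3^{\otimes t}(\bX\bY_{\bm e}).
\end{equation}

We work with $t$-way arrays whose entries are vectors in some $\R^d$. A \emph{line} in direction $i$ is obtained by fixing all indices except the $i$-th. Suppose that every line in direction $i$ has the form $\bG\bm\zeta$, where $\bG$ is robust and acts separately on each of the $d$ components. A \emph{transcoding} with matrices $\bm F_1,\dots,\bm F_m$ replaces that line with the line whose $j$-th entry is the concatenation
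\[
\big((\bm F_1\bm\zeta)_j,\dots,(\bm F_m\bm\zeta)_j\big)\in\R^{md}.
\]
The encoded computation has four steps.
\begin{enumerate}
\item Start from $\bG_0^{\otimes t}\bX$. Transcode in each of the $t$ directions with $\bG=\bG_0$ and the single matrix $\bG_1\mathsf A$. This gives $\widehat{\bX}$, which has scalar entries.
\item Start from $\bG_0^{\otimes t}\bY$. Transcode in each direction with $\bG=\bG_0$ and $\bm F_e=\bG_1\mathsf B\pi_e$, $e\in[h]$. This gives an array with entries in $\R^{h^t}$, whose components are the $\widehat{\bY}_{\bm e}$.
\item Multiply the two arrays position by position.
\item Transcode in each direction with $\bG=\bG_2$ and the single matrix $\bG_3\mathsf C'$. The components of the result are the arrays \eqref{eq:final}.
\end{enumerate}
Every array in these steps has between $\ell^t$ and $(4r)^t$ positions. All components of all entries are bounded by some $D=2^{O(t)}$.

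\subsection{Simulating a Transcoding}
An array of pairs $(z,f)\in\R\times[0,1]$ \emph{represents} an array with entries in $\R^d$, at scale $\sigma$ and with error $\eta$, if the following holds. At every position with $f>0$, we have $z=\pk{\bm v}$ for some $\bm v\in\Z^d$ such that $\bm v/\sigma$ is within $\eta$ of the true entry in each component. Where $f=0$, the number $z$ is arbitrary. A position is \emph{unsure} if $f<1$, and \emph{undecided} if $0<f<1$.

\begin{lemma}[\textbf{Transcoding without new undecided positions}]\label{lem:trans}
Consider one of the transcodings above. Let its output have $N\le\beta$ positions, and let $P\le\beta$ be a positive integer. There is a bank of $N$ parallel $k$-cells with the following property.

Suppose that its input represents the old array at scale $\sigma$ with error $\eta$, and that $|z|\le\beta$ wherever $f>0$. Suppose also that at most $\tau$ positions are undecided and at most a fraction $\varphi$ are unsure. Then its output represents the new array at scale $P\sigma$ with error $O(\eta+D/P)$. At most $\tau$ output positions are undecided, and at most a fraction $2\varphi+\tau/N$ are unsure.
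\end{lemma}
\begin{proof}
Number the output positions by $\nu\in[N]$. Position $\nu$ reads the pairs $(z_j,f_j)$, $j\in[L]$, on the corresponding input line, where $L=4r$. Call $S\subseteq[L]$ \emph{large} if $|S|\ge L/2$. By robustness, for every large $S$ and every $e$, the entry of $\bm F_e\bm\zeta$ needed at position $\nu$ equals $\sum_{j\in S}\kappa_{Sej}(\bG\bm\zeta)_j$. Here the coefficients $\kappa_{Sej}$ are bounded by a constant. Let $\tilde\kappa_{Sej}$ be an integer nearest to $P\kappa_{Sej}$.

The idea is to give each output position its own threshold for the flags $f_j$. Put $u_j\eqdef Nf_j-\nu+1$ and
\begin{align*}
b_j&\eqdef\clip(3u_j-1),\\
a_j&\eqdef\clip(|3u_j-3/2|-1/2),\\
\chi_S&\eqdef\rho\Big(\sum_{j\in S}b_j+\sum_{j\notin S}(1-b_j)-L+1\Big),\\
z_{Sj}&\eqdef\max\{-\beta\chi_S,\ \min\{\beta\chi_S,\,z_j\}\}.
\end{align*}
The output pair is
\begin{align*}
z'&\eqdef\sum_{S\text{ large}}\ \sum_{e=1}^m\beta^{-(e-1)d}\sum_{j\in S}\tilde\kappa_{Sej}\,z_{Sj},\\
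f'&\eqdef\min\Big\{a_1,\dots,a_L,\ \sum_{S\text{ large}}\chi_S\Big\}\in[0,1].
\end{align*}
This is an FNN of constant size with weights bounded by $2^{O(k)}$. By Lemma~\ref{lem:cell}, a $k$-cell computes it.

\emph{Correctness.} Suppose $f'>0$. Then every $a_j$ is positive, so $u_j\notin[1/3,2/3]$ and $b_j\in\{0,1\}$. Thus $\chi_S=1$ for $S=\{j:b_j=1\}$, and $\chi_S=0$ for every other set. Since $f'>0$, this set $S$ is large. Each $j\in S$ has $u_j>2/3$, and hence $f_j>0$. Therefore $z_{Sj}=z_j=\pk{\bm v_j}$ for an integer vector $\bm v_j$ as in the definition of a representation. All terms belonging to other sets vanish, whatever the values of the $z_j$.

It follows that $z'$ is the packing of the concatenation of the integer vectors $\sum_{j\in S}\tilde\kappa_{Sej}\bm v_j$, $e\in[m]$. After division by $P\sigma$, each component has error at most
\[
\eta\sum_{j\in S}\frac{|\tilde\kappa_{Sej}|}P+\frac{LD}{2P}=O(\eta+D/P).
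\]

\emph{Counting.} Call position $\nu$ \emph{hit} if one of its input flags lies in the open interval $((\nu-1)/N,\nu/N)$. These intervals are disjoint subsets of $(0,1)$. Each undecided input therefore hits at most one position, and the other inputs hit none. Thus at most $\tau$ positions are hit.

At any other position, no $u_j$ lies in $(0,1)$. Hence all $a_j=1$, all $b_j\in\{0,1\}$, and $f'\in\{0,1\}$. Moreover, $f_j=1$ implies $b_j=1$. So $f'=1$ unless more than half of the input line is unsure. Such lines form a fraction at most $2\varphi$ of all lines, and every line has the same number of outputs.
\end{proof}

\subsection{Simulating the Whole Computation}
The integers $P$ and $k$ are fixed below. First compute the $N_*\eqdef(2q^2)^t$ entries of $\mathrm{RS}_{q^2,2q^2}^{\otimes t}\bX$ exactly, one direction at a time. Each such entry $y$ occurs at $(2r/q^2)^t$ positions of $\bG_0^{\otimes t}\bX$. Use Lemma~\ref{lem:round} with that many roundings. At the $s$-th of these positions, let a $k$-cell compute
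\[
z\eqdef Q_s(Py),\quad f\eqdef\clip\big(|u(Py)-s+1/2|-1/2\big).
\]
If $f>0$, then $z\in\Z$. For each $y$, at most three indices $s$ have $f<1$. We have therefore represented $\bG_0^{\otimes t}\bX$ at scale $P$, with error $1/P$ and at most $3N_*$ unsure positions. Do the same for $\bY$.

Perform all transcodings by Lemma~\ref{lem:trans}. In step 3), apply the product cell of Lemma~\ref{lem:cell} at each position and take the minimum of the two flags. Where both flags are positive, the first factor is an integer $a$, so the cell returns exactly $a\pk{\bm v}=\pk{a\bm v}$. In this step the scales multiply, and errors $\eta$ become at most $2D\eta+\eta^2$. The numbers of undecided positions at most add, and so do the numbers of unsure positions.

\emph{Precision.} There are $O(t)$ steps, so every error is at most $2^{O(t)}/P$. Choose $P\eqdef\lceil2^{C_3t}/\eps\rceil$ with a large constant $C_3$, so that all these errors are below $1$. Every scale is at most $P^{3t+2}$. Let $k$ be the least integer with
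\[
\beta=2^k\ge\max\big\{8(D+1)P^{3t+2},\ (4r)^t\big\}.
\]
By induction over the steps, all digits at positions with $f>0$ are bounded by $\beta/8$. This gives $|z|\le\beta$ at those positions, as Lemmas~\ref{lem:cell} and~\ref{lem:trans} require. Also, $k=O(t^2\log(1/\eps))$.

\emph{Faults.} No array has more than $\tau\eqdef6N_*$ undecided positions. Put $\varphi_*\eqdef\tau/\ell^t$, and let $\varphi$ denote the current fraction of unsure positions. The quantity $\varphi+\varphi_*$ is at most $2\varphi_*$ initially, and it at most doubles in each transcoding. It is therefore at most $2^{t+1}\varphi_*$ after step 1) or 2), at most $2^{t+2}\varphi_*$ after step 3), and at most $4^{t+1}\varphi_*$ after step 4). The final array has $\ell^t$ positions. For every input $(\bX,\bY)$, the number of its unsure positions is thus at most
\begin{equation}\label{eq:faults}
4^{t+1}\tau=24(8q^2)^t<(\vartheta+1)^t,\qquad\vartheta\eqdef192q^2 .
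\end{equation}

\subsection{Unpacking and Decoding}
For $I\subseteq[\ell]$ with $|I|=qp$, let $\bG_{3,I}$ be the invertible submatrix of $\bG_3$ with rows in $I$. Define $\bm\Psi_0:\R^\ell\to\R^{qp}$ coordinatewise by
\[
\bm\Psi_0(\bm z)\eqdef\max_{\substack{U\subseteq[\ell]\\|U|=qp+\vartheta}}\ \min_{\substack{I\subseteq U\\|I|=qp}}\ \bG_{3,I}^{-1}\bm z_I .
\]
This is an FNN of constant size. Suppose that $\bm z$ is within $\eta$ of $\bG_3\bm y$ outside at most $\vartheta$ bad coordinates. Every $U$ contains an $I$ with no bad coordinate. Since $\ell\ge qp+2\vartheta$, some $U$ has no bad coordinate at all. These two facts bound $\bm\Psi_0(\bm z)$ from above and from below, and give $\|\bm\Psi_0(\bm z)-\bm y\|_\infty\le\Gamma\eta$ for a constant $\Gamma\ge1$.

Now suppose that an array is within $\eta$ of $\bG_3^{\otimes t}\bm y$ outside fewer than $(\vartheta+1)^t$ bad positions. Applying $\bm\Psi_0$ along directions $1,\dots,t$ recovers $\bm y$ with error at most $\Gamma^t\eta$. To see this, slice the array by its last index. At most $\vartheta$ slices contain $(\vartheta+1)^{t-1}$ or more bad positions. By induction, the first $t-1$ stages decode every other slice with error at most $\Gamma^{t-1}\eta$. The last stage then sees at most $\vartheta$ bad coordinates on each line.

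The network ends with $h^t$ rounds, one for each $\bm e\in[h]^t$. A round extracts the next digit from each of the $\ell^t$ packed numbers, divides it by the scale, and applies this decoder. Extraction is exact wherever $f=1$. By \eqref{eq:final} and \eqref{eq:faults}, round $\bm e$ returns $\bX\bY_{\bm e}$ with error $2^{O(t)}/P$. This is at most $\eps$ when $C_3$ is large, which proves \eqref{eq:goalmm}.

\emph{Size.} Before unpacking, there are $O(t)$ banks of $O((4r)^t)$ cells. Each of the $h^t$ rounds uses $O(t)$ banks of $O(\ell^t)$ cells. This includes identity cells that carry the remainders and the at most $n^2\le\ell^t$ finished outputs. Pad the cells of each bank to a common depth $O(k)$. Then $\cB(\bP)\le4$, and \eqref{eq:base} gives
\begin{align*}
\cM(\bP)&=O\big(tk\,[(4r)^t+(\ell h)^t]\big)\\
&=O\big(t^3n^{\mu+\delta/2}\log(1/\eps)\big).
\end{align*}
Since $t=O(\log n)$, the theorem follows.\hfill$\blacksquare$

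\end{document}
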